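# A Short Complexity Proof for the Cubic Regularization of Newton's Method with Finite-Difference Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Gonçalves and Silva proposed a nonmonotone cubic regularization of Newton's method in which Hessians are replaced by differences of gradients. For an objective on $\mathbb{R}^n$ that is bounded below and has an $L$-Lipschitz Hessian, they proved that $\mathcal{O}(n\epsilon^{-3/2})$ function and gradient evaluations suffice to reach a gradient of norm at most $\epsilon$. We give a shorter proof for the same algorithm, under the same assumptions and with no loss in the constants. One Hessian estimate controls the line search, and one decreasing potential controls the iterations. The argument also shows that the gradient norms tend to zero along the whole sequence of iterates. Moreover, for fixed algorithmic parameters, the factor $L^{3/2}$ in the known bound can be replaced by $L^{1/2}$, at the price of an additive logarithm independent of $\epsilon$.

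**Keywords** Nonconvex Optimization · Cubic Regularization · Finite Differences · Potential Functions · Worst-Case Complexity

## 1 Introduction

The Cubic Regularization of Newton's Method (CNM) [8, 11] takes its steps by minimizing a quadratic Taylor model plus a cubic penalty. If the objective $f$ is bounded below and has a Lipschitz Hessian, it finds a point with $\|\nabla f(x)\|\le\epsilon$ within $\mathcal{O}(\epsilon^{-3/2})$ iterations [11]. Cartis, Gould and Toint [2] replaced the Hessian by differences of gradients and obtained a bound of $\mathcal{O}(n\epsilon^{-3/2}+n|\log\epsilon|)$ oracle calls. Here and below, an oracle call is one evaluation of $f$ or of $\nabla f$.

Grapiglia, Gonçalves and Silva [7] removed the logarithmic term. Following Kohler and Lucchi [9] and Wang *et al.* [12], they tie the Hessian error to the previous step. A nonmonotone line search then selects both the regularization parameter and the difference interval. Line searches of this type have since been used on manifolds [10] and for multiobjective problems [6]. Doikov and Grapiglia [4] obtained $\mathcal{O}(n^{1/2}\epsilon^{-3/2}+n)$ calls with a different algorithm, which reuses Hessian approximations and takes $\epsilon$ as an input.

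The only proof that we know for the algorithm of [7] is the original one. It rests on five lemmas and an auxiliary theorem. Like the fixed-parameter analysis in [12], it bounds the sum of the cubed step lengths, selects the shortest pair of consecutive steps, and estimates the gradient at the resulting iterate.

In this paper, we prove the main result of [7] (Theorem 2, Lemma 5 and Corollary 1 there) from two observations.

- The finite-difference matrix $B$ formed at $x$ satisfies $\|\nabla^2f(y)-B\|\le L\|y-x\|+\delta$ for every $y$, with an explicit $\delta$. For a large regularization parameter, integrating this bound once gives one acceptance test, and integrating it twice gives the other. This replaces Lemmas 1–3 and Theorem 1 of [7].
- With $\sigma_t$ denoting the regularization estimate, the quantity $f(x_t)+\frac{\sigma_t}{8}\|x_t-x_{t-1}\|^3$ decreases at every iteration by at least a fixed multiple of $\|\nabla f(x_{t+1})\|^{3/2}$. The bound follows by telescoping, as for the monotone CNM. No iterate has to be selected, so Lemma 4 of [7] is not needed.

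The tools have precedents. Chen *et al.* [3, Proposition 2] used the objective plus a multiple of the cubed step as a potential, for a minimax method with a fixed regularization parameter. Our weight varies with $\sigma_t$, which is what later improves the dependence on $L$. The columnwise finite-difference estimate and the logarithmic count of trials are standard and appear in [7]. We prove both again, so the paper uses no external result beyond calculus.

Section 2 contains the assumptions and the Hessian estimate. Section 3 recalls the algorithm and completes the proof. Section 4, which the main proof does not need, derives the improved dependence on $L$ and the second-order iteration bound of [7]. The local convergence analysis of [7] is not revisited.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_1,\dots,e_n$ for the coordinate vectors, and $\lambda_{min}$ for the least eigenvalue. Statement numbers in [7] refer to its preprint version.

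## 2 Problem Formulation and an Auxiliary Result

The problem is to minimize a twice continuously differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ under the two assumptions of [7]:

**A1** $\|\nabla^2f(y)-\nabla^2f(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb{R}^n$.

**A2** $f(x)\ge f_{low}>-\infty$ for all $x\in\mathbb{R}^n$.

Fix parameters $\sigma_1>0$ and $\theta\ge0$, and put
$$\sigma_{max}:=2(L+\theta)+3\sigma_1 .$$
Given $x\in\mathbb{R}^n$ and $\sigma,m>0$, define
$$h=\frac{\sigma_1m}{3\sqrt n\,\sigma},\qquad Ae_j=\frac{\nabla f(x+he_j)-\nabla f(x)}{h}\quad(j=1,\dots,n),\qquad B=\frac{A+A^T}{2},\tag{1}$$
and the cubic model
$$M(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle B(y-x),y-x\rangle+\tfrac{\sigma}{6}\|y-x\|^3.\tag{2}$$

**Lemma 1** *Suppose that A1 holds, and let $\delta=L\sigma_1m/(6\sigma)$. Then*
$$\|\nabla^2f(y)-B\|\le L\|y-x\|+\delta\qquad\text{for all }y\in\mathbb{R}^n.\tag{3}$$
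*Suppose also that $\sigma\ge\sigma_{max}$, and that $x^+$ satisfies $M(x^+)\le f(x)$ and $\|\nabla M(x^+)\|\le\theta r^2$, where $r=\|x^+-x\|$. Then*
$$f(x)-f(x^+)\ge\frac{\sigma}{12}r^3-\frac{\sigma_1}{12}m^3\qquad\text{and}\qquad\|\nabla f(x^+)\|\le\sigma\max\{r,m\}^2.\tag{4}$$

*Proof* The $j$-th column of $A-\nabla^2f(x)$ is $\int_0^1[\nabla^2f(x+\tau he_j)-\nabla^2f(x)]e_j\,d\tau$, which has norm at most $Lh/2$. Symmetrization does not increase the norm, so
$$\|B-\nabla^2f(x)\|\le\|A-\nabla^2f(x)\|_F\le\sqrt n\,Lh/2=\delta .$$
Together with A1, this gives (3).

Write $f(y)=M(y)-\frac{\sigma}{6}\|y-x\|^3+R(y)$. Then $R(x)=0$, $\nabla R(x)=0$ and $\nabla^2R=\nabla^2f-B$. Integrating (3) once and twice along $[x,x^+]$ yields
$$\|\nabla R(x^+)\|\le\frac L2r^2+\delta r,\qquad R(x^+)\le\frac L6r^3+\frac\delta2r^2 .$$
Let $\rho=\max\{r,m\}$. Since $\sigma\ge L$, we have $\delta\le\sigma_1\rho/6$. Using also $\rho^3\le r^3+m^3$, we obtain
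$$f(x)-f(x^+)\ge\frac{\sigma-L}{6}r^3-\frac{\sigma_1}{12}(r^3+m^3),\qquad\|\nabla f(x^+)\|\le\Big(\theta+\frac{\sigma+L}{2}+\frac{\sigma_1}{6}\Big)\rho^2 .$$
These imply (4), because $\sigma\ge2L+\sigma_1$ and $\sigma\ge2\theta+L+\sigma_1/3$. □

## 3 Complexity of CNM with Finite-Difference Hessians

We now recall the method of [7], with its constant $\kappa_B=\sigma_1/6$ already substituted in (1). Throughout, $r_t:=\|x_t-x_{t-1}\|$.

> **Algorithm 1** (Grapiglia, Gonçalves and Silva [7])
>
> **Step 0.** Choose $x_0\ne x_1$, $\sigma_1>0$, $\gamma>0$ and $\theta\ge0$. Let $t=1$.
>
> **Step 1.** Stop if $\nabla f(x_t)=0$. Otherwise, put
> $$m_t=\min\{r_t,\gamma\|\nabla f(x_t)\|\},\qquad\hat m_t=\min\{r_t,\max\{1,\gamma\}\|\nabla f(x_t)\|\},$$
> and start from the least integer $i\ge0$ with $2^i\sigma_t\ge2\sigma_1$.
>
> **Step 1.1.** Form $B$ and $M$ from (1) and (2), with $x=x_t$, $m=m_t$ and $\sigma=2^i\sigma_t$.
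>
> **Step 1.2.** Find a point $x^+$ with
> $$M(x^+)\le f(x_t),\qquad\|\nabla M(x^+)\|\le\theta\min\{\|x^+-x_t\|^2,\|\nabla f(x_t)\|\}.\tag{5}$$
>
> **Step 1.3.** Accept $x^+$ if
> $$f(x_t)-f(x^+)\ge\frac{\sigma}{12}\|x^+-x_t\|^3-\frac{\sigma_1}{12}r_t^3\tag{6}$$
> and
> $$\|\nabla f(x^+)\|\le\sigma\max\{\|x^+-x_t\|,\hat m_t\}^2.\tag{7}$$
> If either test fails, increase $i$ by one and return to Step 1.1.
>
> **Step 2.** Record $i_t=i$, $x_{t+1}=x^+$ and $\sigma_{t+1}=\sigma/2$. Increase $t$ by one and return to Step 1.

We call one pass through Steps 1.1–1.3 a *trial*.

*Remark 1* The stopping test is implicit in [7], since $h=0$ at a stationary point. Any global minimizer of the coercive function $M$ satisfies (5). When $\nabla f(x_t)\neq0$, the point $x_t$ itself violates (5), so $r_{t+1}>0$. Hence $h>0$ in every trial.

**Lemma 2** *Suppose that A1 holds. Then each iteration of Algorithm 1 has finitely many trials, and $\sigma_1\le\sigma_t\le\sigma_{max}$ for all $t$. The number $O_T$ of oracle calls in the first $T$ iterations satisfies*
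$$O_T\le(n+2)\Big[2T+\log_2\frac{\sigma_{max}}{\sigma_1}\Big].\tag{8}$$

*Proof* Every trial has $\sigma\ge2\sigma_1$, so $\sigma_t\ge\sigma_1$. Hence the first trial of iteration $t$ has $\sigma\le2\sigma_t$. Each later trial doubles a rejected value. Since $m_t\le\hat m_t\le r_t$, the inequalities (4) imply (6) and (7), so every rejected value is below $\sigma_{max}$. The search therefore ends with $\sigma_{t+1}\le\max\{\sigma_t,\sigma_{max}\}$, and this gives $\sigma_t\le\sigma_{max}$ for all $t$.

Iteration $t$ has at most $i_t+1$ trials, each costing $n+2$ calls. The two initial calls at $x_1$ can be charged to the index $i=0$, which the first iteration skips. Thus (8) follows from $\sigma_{t+1}=2^{i_t-1}\sigma_t$, which gives
$$\sum_{t=1}^{T}(i_t-1)=\log_2\frac{\sigma_{T+1}}{\sigma_1}\le\log_2\frac{\sigma_{max}}{\sigma_1}.\qquad\square\tag{9}$$

The main theorem is stated in terms of the constant
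$$C:=\frac{24\,(f(x_1)-f_{low})}{\sigma_1}+2\|x_1-x_0\|^3 .$$

**Theorem 1** *Suppose that A1 and A2 hold, and let $x_1,\dots,x_T$ be iterates of Algorithm 1. Then*
$$\sum_{t=3}^{T}\|\nabla f(x_t)\|^{3/2}\le C\,(2\sigma_{max})^{3/2}.\tag{10}$$
*In particular, if $\|\nabla f(x_t)\|>\epsilon>0$ for $t=1,\dots,T$, then*
$$T<2+C\,(2\sigma_{max})^{3/2}\epsilon^{-3/2}.\tag{11}$$

*Proof* Both claims are trivial for $T\le2$, so let $T\ge3$. Define
$$\Phi_t=f(x_t)-f_{low}+\frac{\sigma_t}{8}r_t^3\ \ge0,\qquad\rho_t=\max\{r_t,r_{t+1}\}.$$
The accepted trial has $\sigma=2\sigma_{t+1}$. Since $\sigma_1\le\sigma_t$ and $\hat m_t\le r_t$, the tests (6) and (7) give
$$\Phi_t-\Phi_{t+1}\ge\frac{\sigma_tr_t^3+\sigma_{t+1}r_{t+1}^3}{24}\qquad\text{and}\qquad\|\nabla f(x_{t+1})\|\le2\sigma_{t+1}\rho_t^2.\tag{12}$$
The first inequality shows that $\Phi_t-\Phi_{t+1}\ge\sigma_1\rho_t^3/24$, and also that $\Phi_2\le\Phi_1-\sigma_1r_1^3/24=\sigma_1C/24$. Telescoping, we get
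$$\sum_{t=2}^{T-1}\rho_t^3\le C.\tag{13}$$
The second inequality gives $\|\nabla f(x_{t+1})\|^{3/2}\le(2\sigma_{max})^{3/2}\rho_t^3$, and (10) follows. If each of the $T-2$ terms in (10) exceeds $\epsilon^{3/2}$, we obtain (11). □

Inequality (8) is the bound of [7, Lemma 5]. Inequality (11) is the bound of [7, Theorem 2], with the additive constant 2 in place of 3.

**Corollary 1** *Suppose that A1 and A2 hold, and let $\epsilon\in(0,1]$. Algorithm 1 reaches an iterate with $\|\nabla f(x_t)\|\le\epsilon$ after at most*
$$(n+2)\Big[4+2C(2\sigma_{max})^{3/2}\epsilon^{-3/2}+\log_2\frac{\sigma_{max}}{\sigma_1}\Big]=\mathcal{O}(n\epsilon^{-3/2})$$
*oracle calls. Moreover, it either stops at a stationary point or satisfies $\lim_{t\to\infty}\|\nabla f(x_t)\|=0$.*

*Proof* The number of iterations performed before such an iterate appears satisfies (11). Substitute this into (8). In an infinite run, the series in (10) converges, so its terms tend to zero. □

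The last assertion strengthens the $\liminf$ statement of [7, Corollary 2], and no subsequence has to be constructed.

## 4 Further Consequences of the Potential

For fixed $\sigma_1$ and $\theta$, the bound (11) grows like $L^{3/2}$. The growth $L^{1/2}$ of the exact CNM [11] is known for other adaptive methods, for example those in [4, 5]. It also holds for Algorithm 1. The reason is that $\sigma_t$ can fall by at most a factor of two per iteration, so it cannot rise much more often than it falls. This count is modelled on the comparison of successful and unsuccessful iterations in [1].

**Theorem 2** *Suppose that A1 and A2 hold, and that the iterates of Algorithm 1 satisfy $\|\nabla f(x_t)\|>\epsilon>0$ for $t=1,\dots,T$. Then*
$$T\le1+\log_2\frac{\sigma_{max}}{\sigma_1}+96\sqrt{2\sigma_{max}}\Big(f(x_1)-f_{low}+\frac{\sigma_1}{8}\|x_1-x_0\|^3\Big)\epsilon^{-3/2}.$$

*Proof* Let $G$ be the set of $t\in\{1,\dots,T-1\}$ with $i_t\le1$. For $t\in G$ we have $\sigma_{t+1}\le\sigma_t$, so (12) gives
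$$\Phi_t-\Phi_{t+1}\ge\frac{\sigma_{t+1}}{24}\rho_t^3\ge\frac{\sigma_{t+1}}{24}\Big(\frac{\epsilon}{2\sigma_{t+1}}\Big)^{3/2}\ge\frac{\epsilon^{3/2}}{48\sqrt{2\sigma_{max}}}.$$
Since $\Phi_t$ is nonnegative and nonincreasing, $|G|\le48\sqrt{2\sigma_{max}}\,\Phi_1\epsilon^{-3/2}$. The integer $i_t-1$ is at least $-1$ on $G$ and at least $1$ off $G$. Hence (9), applied to the first $T-1$ iterations, gives $T-1-2|G|\le\log_2(\sigma_{max}/\sigma_1)$. □

For second-order stationarity, [7] adds to Step 1.2 the requirement
$$B+\frac{\sigma}{2}\|x^+-x_t\|\,I\succeq-\theta r_tI.\tag{14}$$
Only estimate (3) is needed to extend the proof to this variant.

**Theorem 3** *Suppose that A1 and A2 hold, and let $x_1,\dots,x_T$ be iterates of Algorithm 1 whose accepted trials satisfy (14). Let $\epsilon_g,\epsilon_H>0$ and $c=\sigma_{max}+L+\theta+\sigma_1/6$. If each of these iterates satisfies $\|\nabla f(x_t)\|>\epsilon_g$ or $\lambda_{min}(\nabla^2f(x_t))<-\epsilon_H$, then*
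$$T<2+C\max\big\{(2\sigma_{max}/\epsilon_g)^{3/2},\,(c/\epsilon_H)^3\big\}.$$

*Proof* We may assume that $T\ge3$. Applying (3) and (14) to the accepted trial, where $\sigma=2\sigma_{t+1}$, we get
$$-\lambda_{min}(\nabla^2f(x_{t+1}))\le\Big(\sigma_{t+1}+\frac{L\sigma_1}{12\sigma_{t+1}}+L+\theta\Big)\rho_t .$$
The first two terms in parentheses add up to at most $\sigma_{max}+\sigma_1/6$ if $\sigma_{t+1}\ge L/2$, and to at most $L/2+L/12\le\sigma_{max}$ otherwise. So the right-hand side is at most $c\rho_t$. With (12) and the hypothesis, this shows that
$$\rho_t>\min\big\{(\epsilon_g/(2\sigma_{max}))^{1/2},\,\epsilon_H/c\big\}\qquad\text{for }t=2,\dots,T-1.$$
The claim now follows from (13). □

*Remark 2* This implies the bound of [7, Theorem 3], whose constant $\max\{\sqrt{2\sigma_{max}},\sigma_{max}\}+\theta+\sigma_1/6+L$ is at least $\max\{\sqrt{2\sigma_{max}},c\}$. Both statements concern the iterates that the method generates. If an iterate is exactly a saddle point, then $h=0$ and the method cannot continue.

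## 5 Conclusion

For objectives that are bounded below and have a Lipschitz Hessian, the $\mathcal{O}(n\epsilon^{-3/2})$ evaluation bound of [7] follows from the Hessian estimate (3), a count of doublings, and the potential inequality (12). The algorithm is unchanged and no constant is worsened. Under the same assumptions, these ingredients also give convergence of the gradient norms to zero and a leading term proportional to $\sqrt{L+\theta+\sigma_1}$. With the additional condition (14), they recover the second-order iteration bound.
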